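# Planning $K$ Rounds of Wireless Federated Meta-Learning: The Accuracy Exponent Is $K/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated meta-learning over a multi-access uplink requires a joint choice of devices, resource blocks, and transmission powers. Yue *et al.* make this choice for one round by alternating between a bipartite matching and an update of the upload deadline, and they leave long-term planning open. In this paper, we determine how far their approach can be pushed toward global optimality over several rounds. Each round follows their model unchanged, and each device uploads at most once in a window of $K$ rounds. A grid search over the deadlines finds an $\varepsilon$-optimal schedule in time $\mathrm{poly}\cdot\varepsilon^{-K/2}$. Our main result is that, under the Strong Exponential Time Hypothesis, no algorithm improves this exponent for any fixed $K\ge2$. The proof builds a small graph whose paths touch a prescribed convex curve exactly when they encode solutions of a constraint system, with a nearly optimal gap. The same construction gives the optimal exponent for one round with lossy links and for mean-risk shortest paths with $K$ risk terms.

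## I. Introduction

Federated meta-learning (FML) trains a shared initialization that edge devices can adapt to their own data [2]. On a wireless uplink, only a few devices can report in each round. The server must therefore weigh the value of each update against the energy and time needed to deliver it.

Yue *et al.* [1] score each device by its contribution to the loss reduction and express this trade-off as a mixed-integer program. Their algorithm URAL rests on the fact that, once the upload deadline is fixed, the allocation of resource blocks (RBs) is a bipartite matching. Its subroutine IVES alternates between the matching and the deadline, and the objective values provably converge.

Two questions remain. First, convergence of IVES does not certify global optimality. Second, URAL treats rounds in isolation, and [1] names long-term optimization as future work. If devices must take turns, a round-by-round rule can use up a device just before its channel or its update becomes valuable. Planning $K$ rounds jointly preserves the matching structure and leaves only $K$ continuous variables, so one may hope that a refinement of IVES reaches the global optimum quickly.

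In this paper, we show that, under the Strong Exponential Time Hypothesis (SETH), no algorithm is substantially faster than trying a grid of deadlines. Our contributions are as follows.

- We prove that the optimal running time for $K\ge2$ rounds is $\varepsilon^{-K/2}$, up to polynomial factors in the input size and an arbitrarily small change in the exponent (Theorems 1 and 3). The lower bound uses the channel model of [1], one model size, one power limit, and perfect knowledge of future rounds.
- We give a reduction that stores the variables of a constraint system in the digits of $K$ real parameters (Theorem 2). It applies to smooth convex cost curves with positive curvature, including the Shannon energy curve.
- We derive the optimal exponents for one round with RB-dependent delivery probabilities and for mean-risk shortest paths (Corollaries 1 and 2).

All lower bounds are conditional on SETH. We claim none for the unmodified single-round problem of [1].

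Section II discusses earlier work, and Section III states the problem. Section IV gives the upper bound. Sections V and VI prove the lower bound, Section VII extends it, and Section VIII concludes. Full proofs are in the appendices.

## II. Related Work

Resource allocation for wireless federated learning has been studied through matching [3] and energy–time decompositions [4]. Round-robin participation is analyzed in [6]. Xu and Wang [5] couple rounds through energy budgets and compare an online policy with a lookahead benchmark. Our problem is a lookahead problem of this kind, with a participation limit as the coupling.

Eliminating the deadlines leaves a concave function of a few linear forms, to be minimized over matchings. Nikolova *et al.* [7] solve a path problem of this type exactly in quasi-polynomial time, and approximation schemes for low-rank objectives appear in [8]–[10]. The rate $\varepsilon^{-K/2}$ is classical in the approximation of convex bodies and functions [11], [12], and our upper bound applies that principle. On the hardness side, Matsui [13] proves NP-hardness of minimizing a product of two linear forms over a general polyhedron. Abboud *et al.* [14] prove SETH lower bounds for paths under hard budgets. There the solution need not minimize any weighted sum of the costs, whereas here it always does. We know of no published lower bound that matches the accuracy exponent for low-rank concave objectives over paths or matchings.

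The closest technique is the parametric shortest path construction of Carstensen [15], Mulmuley and Shah [16], and Gajjar and Radhakrishnan [17]. We borrow its three-copy recursion and its way of multiplying a state by an encoded number. Adding a digit to the state and later subtracting it is in the spirit of Ben-Or and Cleve [18]. With $\ell$ levels, [17] obtains $R^\ell$ optimal paths with coefficients bounded by $R^{O(\ell^2)}$. We need three further properties: tangency to a prescribed curve, constraint checking, and a gap close to $R^{-2\ell}$. Grouping Boolean variables into large-domain variables is standard [20].

## III. Preliminaries and Assumptions

**Table I. Key notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n,M,K$ | Numbers of devices, RBs, rounds | $S,B,N_0$ | Model size, bandwidth, noise density |
| $u_i^k,h_i^k$ | Contribution and channel gain | $I_m^k$ | Interference on RB $m$ |
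| $\delta_k$ | Deadline of round $k$ | $\eta_1,\eta_2>0$ | Weights of energy and time |
| $\ell,R$ | Digits per round, values per digit | $D$ | Constraint arity |

### A. Multi-Round Allocation Problem

Write $a_m^k=I_m^k+BN_0$ and $b_i^k=1/h_i^k$. If device $i$ uses RB $m$ in round $k$ with power $p\le p_i^{\max}$, its upload takes time
$$T=\frac{S}{B\log_2\big(1+p/(a_m^kb_i^k)\big)}$$
and energy $pT$. The value of a round is the sum of the contributions $u_i^k\ge0$ of its devices, minus $\eta_1$ times their energy, minus $\eta_2$ times their longest upload time. This is subproblem (SP2) of [1]. The CPU-frequency subproblem (SP1) is independent of the allocation, so we omit it.

Problem $(\mathrm P_K)$ maximizes the total value of $K$ rounds over the powers and the indicators $z_{i,m}^k\in\{0,1\}$, subject to
$$\sum_i z_{i,m}^k\le1\quad\forall m,k,\qquad\qquad \sum_{k,m}z_{i,m}^k\le1\quad\forall i.\tag{1}$$

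The data are rational, with total bit length $|\mathcal I|$. Let $\bar U=\sum_i\max_k u_i^k$, which we assume positive. Then $0\le\mathrm{OPT}\le\bar U$. For $\varepsilon\in(0,1)$, a feasible schedule is *$\varepsilon$-optimal* if its value is at least $\mathrm{OPT}-\varepsilon\bar U$. A multiplicative $(1-\varepsilon)$-approximation is $\varepsilon$-optimal, so our lower bound covers it too.

### B. Standard Algorithm

An upload lasting $\delta$ uses energy $a_m^kb_i^k\psi(\delta)$ and is feasible exactly when $\delta\ge\underline\delta_{i,m}^k$, where
$$\psi(\delta)=\delta\big(2^{S/(B\delta)}-1\big),\qquad \underline\delta_{i,m}^k=\frac{S}{B\log_2\big(1+p_i^{\max}/(a_m^kb_i^k)\big)}.$$
Since $\psi$ is decreasing, it is best for all uploads of round $k$ to end at a common deadline $\delta_k$. A schedule is thus a pair $(z,\delta)$ of value
$$g(z,\delta)=\sum_{i,m,k}z_{i,m}^k\big(u_i^k-\eta_1a_m^kb_i^k\psi(\delta_k)\big)-\eta_2\sum_k\delta_k.\tag{2}$$
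For fixed $\delta$, maximizing (2) is a weighted matching between devices and pairs $(m,k)$, restricted to edges with $\delta_k\ge\underline\delta_{i,m}^k$. For $K=1$, this is Lemma 5 and Theorem 3 of [1].

### C. Assumption

**Assumption 1 (SETH [19]).** For every $c>0$ there is a $D$ such that satisfiability of $D$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-c)N})$.

Our reductions are deterministic. Under the randomized form of SETH, the lower bounds therefore hold for randomized algorithms.

## IV. Deadline Search

Let $\Lambda=\max_{i,m,k}\ln\big(1+p_i^{\max}/(a_m^kb_i^k)\big)$, so that $\Lambda=O(|\mathcal I|)$. For a positive integer $G$, define
$$\mathcal T_G=\big\{(\bar U/\eta_2)(t/G)^2:\ t=0,\dots,G\big\}.$$

**Lemma 1.** *Let $A>0$ and $\delta_0\ge S\ln2/(B\Lambda)$. Let $\delta^*$ minimize $C(\delta)=A\psi(\delta)+\eta_2\delta$ over $\delta\ge\delta_0$, and suppose that $\eta_2\delta^*\le\bar U$. Then either $\delta^*=\delta_0$, or some $\delta\in\mathcal T_G$ with $\delta\ge\delta^*$ satisfies*
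$$C(\delta)-C(\delta^*)\le\frac{9(2+\Lambda)\bar U}{2G^2}.$$

*Sketch of Proof.* An interior minimizer is stationary, so rounding it has a second-order effect. See Appendix A. ∎

> **Algorithm 1: Deadline Search**
> 1. Set $G=\lceil3\sqrt{K(2+\Lambda)/\varepsilon}\,\rceil$ and $\mathcal D_k=\mathcal T_G\cup\{\underline\delta_{i,m}^k\}_{i,m}$.
> 2. For each $\delta\in\mathcal D_1\times\dots\times\mathcal D_K$, maximize (2) by the Kuhn–Munkres algorithm.
> 3. Return the best schedule found.

**Theorem 1.** *For fixed $K$, an $\varepsilon$-optimal schedule for $(\mathrm P_K)$ can be found in time $\mathrm{poly}(|\mathcal I|,\log\frac1\varepsilon)\cdot\varepsilon^{-K/2}$.*

*Sketch of Proof.* We apply Lemma 1 to each round of an optimal schedule. See Appendix F. ∎

Algorithm 1 never uses one matching to choose the next deadline. The following two sections show that its exponent is nevertheless optimal.

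## V. Encoding Constraints in Real Parameters

Fix integers $K\ge1$, $D\ge3$, $\ell\ge1$, and $R\ge2$. A *constraint system* has one variable with values in $\{0,\dots,R-1\}$ for each $(k,j)\in[K]\times[\ell]$. Let $\mathcal J$ be the family of nonempty sets of at most $D$ variables. For each $J\in\mathcal J$, the system lists the allowed assignments to $J$. A *solution* is an assignment that is allowed on every $J$. We assume that no list is empty, since otherwise there is no solution. Put
$$Z=|\mathcal J|,\qquad W=3^\ell Z,\qquad H=\ell R,\qquad Q=24WH,\qquad \omega_j=Q^{-j}.$$
We treat $K,D,\ell$ as constants and let $R$ grow. Constant factors may depend on them, but an exponent written $O(D)$ is at most an absolute constant times $D$.

### A. Digit Blocks

A *level-$j$ block* $\mathcal B_j(\sigma)$ is a layered digraph. Each layer consists of the states $0,\dots,H$, and arc costs are affine in a parameter $\xi$. The block $\mathcal B_0(\sigma)$ has the arcs $s\to s$, of cost $\sigma s\xi$. For $j\ge1$, the block $\mathcal B_j(\sigma)$ is the concatenation of:

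1. $\mathcal B_{j-1}(3\sigma+3\omega_j)$, with costs divided by 3;
2. *up arcs* $s\to s+r$, of cost $\frac12\omega_j^2r^2-\sigma\omega_jsr$;
3. $\mathcal B_{j-1}(-6\omega_j)$, with costs divided by 3;
4. *down arcs* $s\to s-r$, of cost $\frac12\omega_j^2r^2$;
5. $\mathcal B_{j-1}(3\omega_j)$, with costs divided by 3.

The arcs in steps 2 and 4 have *level* $j$ and *digit* $r\in\{0,\dots,R-1\}$. Arcs that would leave the state range are omitted.

A path is *$j$-consistent* if, for each $1\le t\le j$, all its level-$t$ arcs have the same digit $r_t$. We then write $x_j=\sum_{t\le j}\omega_tr_t$, with $x_0=0$.

**Lemma 2.** *Let a $(j-1)$-consistent path cross $\mathcal B_j(\sigma)$ from state $s$, with level-$j$ up digit $r$ and down digit $r'$. With $\Delta=\xi-x_{j-1}$,*
$$\xi^2+\mathrm{cost}=\tfrac12(\Delta-\omega_jr)^2+\tfrac12(\Delta-\omega_jr')^2+\sigma s(\Delta-\omega_jr).\tag{3}$$
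*A $j$-consistent path ends in state $s$ and satisfies*
$$\xi^2+\mathrm{cost}=(\xi-x_j)^2+\sigma s(\xi-x_j).\tag{4}$$

*Sketch of Proof.* The three sub-blocks see the states $s$, $s+r$, and $s+r-r'$, which produces the cross terms of the squares. See Appendix B. ∎

A block of width $\ell R+1$ thus computes the square of an $\ell$-digit number exactly.

### B. The Constraint Graph

The graph $\mathcal G$ is a series of $Z$ *stages*, one for each $J\in\mathcal J$. Stage $J$ has one parallel *branch* for each allowed assignment to $J$. A branch is a series of $K$ copies of $\mathcal B_\ell(0)$, each entered and left at state 0, with costs divided by $Z$. An arc $e$ in the $k$-th copy belongs to *round* $k(e)=k$. For $(k,j)\in J$, the $k$-th copy keeps only those level-$j$ arcs whose digit agrees with the assignment of the branch. Finally, we delete everything that lies on no source–sink path.

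The graph is acyclic, and all source–sink paths have the same length. Its number of arcs is at most
$$Z R^D K\cdot 2\cdot3^\ell(H+1)R\le Q^{D+2}.$$

A source–sink path $P$ is *consistent in round $k$* if, at each level, all its round-$k$ arcs have the same digit across all stages. It is *consistent* if this holds in every round. The digits of a consistent path form a solution. Conversely, every solution gives a consistent path, because its states never exceed $\ell(R-1)$.

Let $L^0_{P,k}(\xi)$ be the total cost of the round-$k$ arcs of $P$. In statements about round $k$, $x_j$ refers to the digits of that round.

**Lemma 3.** *If $P$ is consistent in round $k$, then $\xi^2+L^0_{P,k}(\xi)=(\xi-x_\ell)^2$. Otherwise, let $j$ be the lowest level at which two round-$k$ digits differ. Then, for every real $\xi$,*
$$\xi^2+L^0_{P,k}(\xi)\ge Q^{-2}\big(|\xi-x_{j-1}|+2R\omega_j\big)^2.$$

*Sketch of Proof.* Squares centered at different points cannot vanish together, and the last term of (3) is too small to compensate. See Appendix C. ∎

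Each branch remembers at most $D$ variables. Lemma 3 shows that the shared parameter enforces agreement between the stages.

### C. From the Parabola to a General Curve

The energy curve is not a parabola. Shrinking the parameter range until its cubic term is negligible would triple the exponent of the gap. We instead let the graph compute the higher Taylor terms.

**Lemma 4.** *Let $q(\xi)=\sum_{d=3}^Dq_d\xi^d$ satisfy $\Gamma:=\sum_dd(d-1)|q_d|\le1/(4Q^2)$. The arcs of $\mathcal G$ can be given affine costs, with coefficients in $[-1,1]$, whose round-$k$ totals $L_{P,k}$ have slopes in $[-\frac12,\frac12]$ and satisfy the following for $|\xi|\le1$.*

1. *If $P$ is consistent in round $k$, then $\xi^2+q(\xi)+L_{P,k}(\xi)\ge0$, with equality at $\xi=x_\ell\in[0,1]$.*
2. *Otherwise, $\xi^2+q(\xi)+L_{P,k}(\xi)\ge Q^{-2\ell-2}$.*

*Sketch of Proof.* We expand the tangent of $q$ digit by digit and charge each monomial to a stage that knows its digits. See Appendix D. ∎

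**Theorem 2.** *Let $f$ be a $C^\infty$ convex function on an open interval $\Omega\ni0$, with $f(0)=f'(0)=0<f''(0)$. Suppose that each Taylor coefficient at 0 is computable in time polynomial in the number of bits requested. For all sufficiently large $R$, one can compute in time $Q^{O(D)}$ rationals $\alpha_e,\beta_e,\gamma$ of $O(\log Q)$ bits, with*
$$|\alpha_e|,\ |\beta_e|,\ \gamma\le Q^{-5(D+2)},\qquad \gamma\ge Q^{-2\ell-4\ell/(D-1)-10D-27},\tag{5}$$
*such that the function*
$$\Phi_P(\lambda)=\sum_{k=1}^Kf(\lambda_k)+\sum_{e\in P}\big(\alpha_e+\beta_e\lambda_{k(e)}\big)$$
*has the following properties.*

1. *If $P$ is consistent, then $\Phi_P(\lambda)\le\gamma$ for some $\lambda\in(\Omega\cap[0,\frac12])^K$.*
2. *Otherwise, $\Phi_P(\lambda)\ge4\gamma$ for every $\lambda\in\Omega^K$.*

*Sketch of Proof.* We apply Lemma 4 to a rescaled Taylor polynomial of $f$ and use convexity outside the rescaled window. See Appendix G. ∎

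For $1\ll D\ll\ell$, Theorem 2 encodes $R^{K\ell}$ assignments with a gap close to $R^{-2\ell}$. This ratio is the source of the exponent $K/2$.

## VI. Lower Bound over Wireless Networks

In $(\mathrm P_K)$, every device can use every RB, and the energy coefficients have the product form $a_m^kb_i^k$. We now realize $\mathcal G$ under these restrictions for $K\ge2$.

### A. The Hard Instance

Set $S=B=N_0=\eta_1=1$ and $\eta_2=-\psi'(1)=2\ln2-1$. We round $\eta_2$ to a rational in Appendix H. Parametrize a deadline by $\lambda=\psi(\delta)-1\in\Omega=(\ln2-1,\infty)$, and define
$$f(\lambda)=\psi(\delta)+\eta_2\delta-1-\eta_2.\tag{6}$$
Then $f(0)=f'(0)=0$ and $f''=-\eta_2\psi''/(\psi')^3>0$. The Taylor coefficients at 0 are rational functions of $\ln2$, so Theorem 2 applies.

The function $f(\lambda)/\lambda^2$ extends to a positive continuous function on $\Omega$ and diverges at the left endpoint. We can therefore fix a rational $\theta\in(0,\frac14]$ with
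$$f(\lambda)\ge8\theta\lambda^2\qquad\text{for all }\lambda\in\Omega\text{ with }\lambda\le18.\tag{7}$$

*1) Devices.* Let $M$ be the number of arcs of $\mathcal G$. Subdivide each arc into $K$ pieces whose heads have colors $1,\dots,K$ in order, all original vertices having color $K$. The $n=KM$ pieces are the devices. The two endpoints of each device have different colors. The piece $i$ of $e$ whose head has color $k(e)$ receives $(\alpha_i,\beta_i)=(\alpha_e,\beta_e)$, and the other pieces receive $(0,0)$.

*2) Resource blocks.* A vertex $v$ of color $k$ owns
$$\mathrm{outdeg}(v)-\mathbf 1[v\text{ is the source}]+\mathbf 1[v\text{ is the sink}]\tag{8}$$
RBs in round $k$. Every round then has exactly $M$ RBs. Each color has at most $M+1$ vertices, and we give them distinct labels $\rho_v\in\{1,1+\frac1M,\dots,2\}$. An RB owned by $v$ has $a_m^k=\rho_v$. Define
$$\nu_k=\Big(\sum_ma_m^k(1-\theta a_m^k)\Big)^{-1}\in\Big[\frac1{2M},\frac2M\Big].$$

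*3) Gains and contributions.* Let $U=3K+3$. Suppose that device $i$ has an endpoint $v$ of color $k$. Let $\chi=1$ if $v$ is its head and $\chi=0$ if $v$ is its tail, and set
$$b_i^k=\nu_k(1-\theta\rho_v)+\chi\frac{\beta_i}{\rho_v},\qquad u_i^k=U-\frac{\nu_k\theta\rho_v^2}{2}-\chi(\alpha_i-\beta_i).\tag{9}$$
In all other rounds, set $b_i^k=1/M$ and $u_i^k=0$. Every device has $p_i^{\max}=16/M$.

**Lemma 5.** *For all sufficiently large $R$, there is a number $V_0\ge1$ with the following properties.*

1. *If the constraint system has a solution, some feasible schedule has value at least $V_0-\gamma$.*
2. *In every feasible schedule of value greater than $V_0-4\gamma$, the devices scheduled in the round given by the color of their head form the subdivision of a consistent path.*

*Sketch of Proof.* The quadratic term in (9) keeps each device on an RB owned by one of its endpoints. The counts (8) then impose flow conservation. See Appendix E. ∎

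### B. Main Result

**Theorem 3.** *Suppose that SETH holds, and fix $K\ge2$. There are no constants $C$ and $c>0$ for which an algorithm finds an $\varepsilon$-optimal schedule for $(\mathrm P_K)$ in time*
$$O\big(|\mathcal I|^{C}\,\varepsilon^{-(1-c)K/2}\big).$$
*This holds even if $n=KM$, all power limits are equal, and only the allocation $z$ is requested.*

*Sketch of Proof.* We split the variables of a CNF formula into $K\ell$ groups and decode a satisfying assignment through Lemma 5. See Appendix H. ∎

Theorems 1 and 3 determine the exponent. Already for two rounds, the time must grow almost linearly in $1/\varepsilon$. In particular, under SETH no multi-round refinement of IVES guarantees $\varepsilon$-optimality in time $\mathrm{poly}(|\mathcal I|,\log\frac1\varepsilon)$.

## VII. Extension to Lossy Links and Mean-Risk Paths

Suppose that each upload is delivered with a given probability that depends on the device and the RB. The expected contribution is then a number $u_{i,m}\ge0$, and we set $\bar U=\sum_i\max_mu_{i,m}$. Unlike in [3], these probabilities are inputs and do not depend on the power.

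**Corollary 1.** *For one round with contributions $u_{i,m}$, the bounds of Theorems 1 and 3 hold with $K=1$.*

Next, consider an acyclic digraph with positive rational arc weights $w_0,\dots,w_K$. The *mean-risk path problem* asks for a source–sink path minimizing $w_0(P)+\sum_{k=1}^K\sqrt{w_k(P)}$. The case $K=1$ is the mean-plus-standard-deviation objective of [8].

**Corollary 2.** *For fixed $K\ge1$, a $(1+\varepsilon)$-approximate mean-risk path can be found in time $\mathrm{poly}(|\mathcal I|,\log\frac1\varepsilon)\cdot\varepsilon^{-K/2}$. Under SETH, the exponent $K/2$ cannot be replaced by any smaller constant.*

Both corollaries are proved in Appendix I.

## VIII. Conclusion

We have shown that planning $K\ge2$ rounds in the model of [1] has accuracy exponent exactly $K/2$ under SETH. The reduction from deadlines to matchings used by URAL attains this exponent when combined with a grid, and no other method improves on it. Our hard instances use contributions that vary between rounds. Determining the exponent when only the channels vary, and obtaining guarantees when future rounds are unknown, are left for future work.

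## Appendix A: Proof of Lemma 1

With $y=S\ln2/(B\delta)$, we have
$$-\psi'(\delta)=e^y(y-1+e^{-y})>0,\qquad \psi''(\delta)=y^2e^y/\delta.$$
In particular, $\psi''$ is positive and decreasing. The function $y-2+(2+y)e^{-y}$ vanishes at 0 and has derivative $1-(1+y)e^{-y}\ge0$. Its nonnegativity is equivalent to $y^2\le(2+y)(y-1+e^{-y})$. Hence $\delta\psi''\le-(2+y)\psi'$.

Suppose that $\delta^*>\delta_0$. Then $-A\psi'(\delta^*)=\eta_2$, and $y\le\Lambda$ at $\delta^*$. Taylor's theorem gives, for $\delta\ge\delta^*$,
$$C(\delta)-C(\delta^*)\le\frac{(2+\Lambda)\eta_2(\delta-\delta^*)^2}{2\delta^*}.$$
Write $\delta^*=(\bar U/\eta_2)t^2$ with $0<t\le1$, and let $\delta$ be the least grid point with $\delta\ge\delta^*$. If $t\le1/G$, the loss is at most $\eta_2\delta=\bar U/G^2$, because $\psi$ decreases. Otherwise $\delta-\delta^*\le3t\bar U/(\eta_2G)$, and the display gives the claim. ∎

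## Appendix B: Proof of Lemma 2

Identity (4) holds for $j=0$ by definition. Assume the claims about consistent paths at level $j-1$. The three sub-blocks are then entered at states $s$, $s+r$, and $s+r-r'$. Averaging (4) over them and adding the up and down arcs gives
$$\begin{aligned}\xi^2+\mathrm{cost}={}&\Delta^2+\big[(\sigma+\omega_j)s-2\omega_j(s+r)+\omega_j(s+r-r')\big]\Delta\\&+\tfrac12\omega_j^2(r^2+r'^2)-\sigma\omega_jsr.\end{aligned}$$
The bracket equals $\sigma s-\omega_j(r+r')$, which proves (3). If $r=r'$, the path ends at $s$ and (3) becomes (4). ∎

## Appendix C: Proof of Lemma 3

The consistent case follows by averaging (4), with $\sigma=0$, over the $Z$ stages.

Every level-$j$ block inside $\mathcal B_\ell(0)$ has $|\sigma|\le6\omega_{j+1}$. This follows by downward induction from $18\omega_{j+1}+3\omega_j\le6\omega_j$. Consequently, for every state $s$,
$$|\sigma s|\le\omega_j/(4W).\tag{10}$$
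In particular, before scaling, every level-$j$ arc with $j\ge1$ has cost in $[0,(R\omega_j)^2]$.

Now let $j$ be as in the lemma, and put $\Delta=\xi-x_{j-1}$. In round $k$, the path crosses $Z3^{\ell-j}\le W$ level-$j$ blocks. Their scaling factors are equal and sum to 1, and all arcs outside them have nonnegative cost. Thus $\xi^2+L^0_{P,k}$ is at least the average of (3) over these blocks. By (10) and the inequality $\sigma sy\ge-y^2/4-(\sigma s)^2$, each term of this average is at least
$$\tfrac14(\Delta-\omega_jr)^2+\tfrac14(\Delta-\omega_jr')^2-\frac{\omega_j^2}{16W^2}.$$

Choose two different level-$j$ digits $r,\tilde r$ that occur in round $k$. Then
$$X:=(\Delta-\omega_jr)^2+(\Delta-\omega_j\tilde r)^2\ge\omega_j^2/2,$$
and therefore
$$\xi^2+L^0_{P,k}(\xi)\ge\frac X{4W}-\frac{\omega_j^2}{16W^2}\ge\frac X{8W}.$$
On the other hand,
$$(|\Delta|+2R\omega_j)^2\le(|\Delta-\omega_jr|+3R\omega_j)^2\le2X+18R^2\omega_j^2\le38R^2X.$$
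The lemma follows from $304WR^2\le Q^2$. ∎

## Appendix D: Proof of Lemma 4

*Construction.* Treat $y_t=\omega_tr_t$ as variables, with $x_j=y_1+\dots+y_j$. Let $T_j(\xi)=q(x_j)+q'(x_j)(\xi-x_j)$. Then $T_0=0$ and
$$T_j-T_{j-1}=A_j(\xi-x_j)+C_j,\tag{11}$$
where
$$A_j=q'(x_j)-q'(x_{j-1}),\qquad C_j=q(x_j)-q(x_{j-1})-q'(x_{j-1})y_j.$$
Every monomial of $A_j$ or $C_j$ contains $y_j$ and has at most $D$ distinct variables. For $J\subseteq[\ell]$ with $|J|\le D$ and $\max J=j$, let $A_J$ and $C_J$ collect the monomials of $A_j$ and $C_j$ whose variable set is exactly $J$.

In each branch of stage $\{k\}\times J$, the quantities $A_J$ and $C_J$ are known constants. We modify the $k$-th copy in that branch in two ways:

- We add $-A_J\xi-C_J$ to its first arc.
- For each $t\le\max J$, we add $A_J\omega_tr$ to every arc with digit $r$ in its first layer of level-$t$ up arcs.

A path then pays the extra cost
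$$-A_J(\xi-x^J)-C_J,\tag{12}$$
where $x^J=\sum_{t\le\max J}\omega_tr_t$ is formed from the digits it uses in those layers.

*Size of the corrections.* Put $\bar y_t=R\omega_t$, so that $\sum_{t\ge j}\bar y_t\le2R\omega_j\le\frac1{12}$ for $j\ge1$. Replacing each $q_d$ by $|q_d|$ and each $y_t$ by $\bar y_t$ bounds every monomial in absolute value. The resulting polynomial has second derivative at most $\Gamma$ on $[0,1]$. Hence, even if different stages use different digits,
$$\sum_{\max J=t}|A_J|\le\Gamma\bar y_t,\qquad\sum_{\max J=t}|C_J|\le\tfrac12\Gamma\bar y_t^2.\tag{13}$$
By (10) with $j=0$, the slope of $L^0_{P,k}$ is at most $\frac14$ in absolute value. Together with (13) and the arc bounds in Appendix C, this gives the stated bounds on slopes and coefficients.

*Consistent rounds.* By (11), the terms (12) sum to $-T_\ell$. Lemma 3 gives
$$\xi^2+q(\xi)+L_{P,k}(\xi)=(\xi-x_\ell)^2+q(\xi)-T_\ell(\xi).$$
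Part 1 follows because $|q(\xi)-T_\ell(\xi)|\le\frac12\Gamma(\xi-x_\ell)^2$ on $[-1,1]$.

*Inconsistent rounds.* Let $j$ be the lowest inconsistent level, and put $Y=|\xi-x_{j-1}|+2R\omega_j$. The terms (12) with $\max J<j$ sum to $-T_{j-1}$, and $|q(\xi)-T_{j-1}(\xi)|\le\frac12\Gamma Y^2$. Every other term has $|\xi-x^J|\le Y$. By (13), these other terms total at most $\frac32\Gamma Y^2$ in absolute value. Lemma 3 now yields
$$\xi^2+q(\xi)+L_{P,k}(\xi)\ge(Q^{-2}-2\Gamma)Y^2\ge\frac{Y^2}{2Q^2}\ge Q^{-2\ell-2}.\qquad∎$$

## Appendix E: Proof of Lemma 5

Put $\zeta=Q^{-5(D+2)}$. This bounds $|\alpha_i|$, $|\beta_i|$, and $\gamma$, and $M^4\zeta\to0$ as $R\to\infty$. For large $R$, all contributions are nonnegative, and
$$\frac1{5M}\le a_m^kb_i^k\le\frac5M.$$
Hence every deadline $\delta_k\ge\frac12$ is feasible for every pair. Also, every nonempty round has $\delta_k\ge1/\log_281>\frac17$, so $\lambda_k=\psi(\delta_k)-1\le18$. Define
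$$V_0=nU-K(1+\eta_2)-\sum_{k,m}\tfrac12\nu_k\theta(a_m^k)^2\ \ge\ nU-3K\ \ge\ 1.$$

Call a schedule *full* if every device is scheduled in a round whose color is that of one of its endpoints. Any other schedule has value at most $(n-1)U+2M\zeta\le V_0-2$.

A full schedule uses all $KM$ RBs. Suppose that device $i$ is scheduled in round $k$, where its endpoint is $v$, on an RB owned by $w$. Put $d_i=\rho_v-\rho_w$. By (9), its term in (2) is
$$U-\tfrac12\nu_k\theta\rho_w^2-\nu_k\rho_w(1-\theta\rho_w)(1+\lambda_k)-\nu_k\theta\big(\tfrac12d_i^2-\lambda_k\rho_wd_i\big)-E_i,$$
where
$$E_i=\chi\big(\alpha_i-\beta_i+(1+\lambda_k)\beta_i\rho_w/\rho_v\big).$$
Summing over devices, with $k$ and $w$ depending on $i$, and using (6) and the definition of $\nu_k$, we obtain
$$g=V_0-\sum_kf(\lambda_k)-\sum_i\nu_k\theta\big(\tfrac12d_i^2-\lambda_k\rho_wd_i\big)-\sum_iE_i.\tag{14}$$

*Case 1: some $d_i\ne0$.* For that device, $|d_i|\ge1/M$. Every device satisfies
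$$\tfrac12d_i^2-\lambda_k\rho_wd_i\ge\tfrac14d_i^2-4\lambda_k^2.$$
In round $k$, the terms $4\nu_k\theta\lambda_k^2$ sum to at most $8\theta\lambda_k^2\le f(\lambda_k)$, by (7). At most $M$ of the $E_i$ are nonzero, and $|E_i|\le40\zeta$. Therefore, for large $R$,
$$g\le V_0-\frac{\theta}{8M^3}+40M\zeta\le V_0-4\gamma.$$

*Case 2: all $d_i=0$.* Labels within a color are distinct, so each device uses an RB owned by its head or its tail. Let $P$ be the set of devices at their heads. Vertex $v$ hosts $\mathrm{outdeg}(v)-\mathrm{out}_P(v)+\mathrm{in}_P(v)$ devices. Comparison with (8) shows that $P$ is a unit source–sink flow. The graph is acyclic, so $P$ is a path, which we identify with a path of $\mathcal G$. Equation (14) becomes
$$g=V_0-\Phi_P(\lambda).$$
Part 2 of the lemma now follows from part 2 of Theorem 2.

Conversely, every source–sink path gives an allocation of the kind in Case 2. For a consistent path, take $\lambda$ from part 1 of Theorem 2. Its deadlines lie in $[\frac12,1]$, since $\psi(\frac12)=\frac32$, so they are feasible. This proves part 1. ∎

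## Appendix F: Proof of Theorem 1

First replace each threshold $\underline\delta_{i,m}^k$ by a rational upper bound within $\varepsilon\bar U/(4K\eta_2)$. Increasing every deadline by this amount restores feasibility and does not increase the energy. The optimum therefore falls by at most $\varepsilon\bar U/4$.

Take an optimal schedule for the new thresholds. Its value is nonnegative, so $\eta_2\delta_k\le\bar U$ for all $k$. An empty round has $\delta_k=0\in\mathcal D_k$. In a nonempty round, $\delta_k$ minimizes a function of the form in Lemma 1, where $\delta_0\in\mathcal D_k$ is the largest threshold in use. Hence some tuple in $\prod_k\mathcal D_k$ keeps this allocation feasible and loses at most
$$\frac{9K(2+\Lambda)\bar U}{2G^2}\le\frac{\varepsilon\bar U}2.$$

Computing the matching weights to accuracy $\varepsilon\bar U/(8n)$ loses at most a further $\varepsilon\bar U/4$. On admissible edges $2^{S/(B\delta)}\le e^\Lambda$, so each matching takes time polynomial in $|\mathcal I|$ and $\log\frac1\varepsilon$. There are at most $(nM+G+1)^K$ tuples. ∎

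## Appendix G: Proof of Theorem 2

Set
$$\kappa=Q^{-5D-11-\lceil2\ell/(D-1)\rceil},\qquad\gamma=\kappa^2Q^{-2\ell-3}.$$
These choices satisfy the bounds on $\gamma$ in (5). Let $c_2,\dots,c_D$ be dyadic approximations of the Taylor coefficients of $f$, with error at most $\kappa^{D+1}$ and $O(\log Q)$ bits. For large $R$, $c_2$ lies between two positive constants. With $q_d=c_d\kappa^{d-2}/c_2$, we have
$$f(\kappa\xi)=c_2\kappa^2\big(\xi^2+q(\xi)\big)+O(\kappa^{D+1}),\qquad|\xi|\le1.\tag{15}$$
Since $\kappa^{D-1}\le Q^{-2\ell-4}$, the error in (15) is at most $\gamma/K$ for large $R$. Also $\Gamma=O(\kappa)\le1/(4Q^2)$, so Lemma 4 applies.

Define $\alpha_e+\beta_e\lambda$ as $c_2\kappa^2$ times the cost of $e$ from Lemma 4, evaluated at $\xi=\lambda/\kappa$. Then $|\alpha_e|,|\beta_e|\le c_2\kappa\le Q^{-5(D+2)}$. Each coefficient results from a constant number of operations on $O(\log Q)$-bit rationals. This gives the bounds on time and bit length.

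If $P$ is consistent, take $\lambda_k=\kappa x_\ell$ in each round. Lemma 4 and (15) give $\Phi_P(\lambda)\le\gamma$. If $P$ is inconsistent and $\lambda\in[-\kappa,\kappa]^K$, they give
$$\Phi_P(\lambda)\ge c_2\kappa^2Q^{-2\ell-2}-\gamma=(c_2Q-1)\gamma\ge4\gamma.$$

It remains to treat $\lambda$ outside this cube. By (15), $f(\pm\kappa)\ge c_2\kappa^2/2$. Convexity and $f(0)=0$ imply that, for $|\lambda_k|\ge\kappa$, the derivative $f'(\lambda_k)$ has the sign of $\lambda_k$ and absolute value at least $c_2\kappa/2$. The round-$k$ path cost has slope at most $c_2\kappa/2$ in absolute value. Clipping each $\lambda_k$ to $[-\kappa,\kappa]$ therefore does not increase $\Phi_P$. ∎

## Appendix H: Proof of Theorem 3

Suppose that such an algorithm exists, with $0<c<1$ and $C\ge1$. Let $D$ be any integer with $2/(D-1)\le c/2$, and consider a $D$-CNF formula with $N$ variables. For a constant $\ell$ chosen below, set $R=2^{\lceil N/(K\ell)\rceil}$. After padding, split the variables into $K\ell$ groups of $\log_2R$ variables each. Allow an assignment to at most $D$ groups if it satisfies every clause contained in those groups. The solutions of this system are exactly the satisfying assignments. If some list is empty, we reject. Otherwise we build the instance of Section VI-A.

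*Rounding.* Replace $\eta_2$ by a rational within $\gamma/(6\bar U)$ of it. Both numbers exceed $\frac13$. A schedule with nonnegative value in either instance has $\sum_k\delta_k\le3\bar U$, so its two values differ by at most $\gamma/2$.

*Correctness.* Run the algorithm with $\varepsilon=\gamma/\bar U$. If the formula is satisfiable, Lemma 5 shows that the rounded optimum is at least $V_0-\frac32\gamma$. The returned schedule then has unrounded value at least $V_0-3\gamma$. By Lemma 5, its allocation $z$ gives a consistent path and hence a satisfying assignment. We accept exactly when decoding $z$ yields an assignment that satisfies the formula.

*Running time.* We have $Q=O(R)$, and the instance has size and construction time $Q^{O(D)}$. Since $\bar U=O(Q^{D+2})$, (5) gives
$$1/\varepsilon\le R^{\,2\ell(1+2/(D-1))+O(D)}$$
for large $R$. Using $(1-c)(1+c/2)\le1-c/2$, the total time is at most
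$$R^{\,(1-c/2)K\ell+(C+K)\,O(D)}.$$
The second term of the exponent does not depend on $\ell$. Choose $\ell$ so that this term is at most $cK\ell/4$. Since $R^{K\ell}=O(2^N)$, we decide $D$-SAT in time $O(2^{(1-c/4)N})$. The saving $c/4$ is the same for all large $D$, which contradicts SETH. ∎

## Appendix I: Proof of Corollaries 1 and 2

### A. Proof of Corollary 1

Appendix F does not use the form of the contributions, so the upper bound holds.

For the lower bound, apply Theorem 2 with $K=1$ and the function (6). Keep the values of $S,B,N_0,\eta_1,\eta_2$, and $p_i^{\max}=16/M$ from Section VI-A, where $M$ is the number of arcs. Split every arc $e$ into two devices, and distribute $2M$ RBs according to (8). RBs owned by original vertices have $a_m=1$, and those owned by midpoints have $a_m=2$. The first and second pieces of $e$ have, respectively,
$$b=\frac1{3M}+\frac{2\beta_e}3\qquad\text{and}\qquad b=\frac1{3M}-\frac{\beta_e}3.$$
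Set $u_{i,m}=6$ if an endpoint of $i$ owns $m$, and $u_{i,m}=0$ otherwise. Then subtract $\alpha_e-\beta_e$ from the contribution of the first piece of $e$ on the RB of its head.

Let $V_0=12M-1-\eta_2$. A schedule in which some device is not on an RB of an endpoint has value at most $V_0-2$. All other allocations correspond to paths $P$, as in Case 2 of Appendix E. The two products $ab$ of an arc $e$ sum to $1/M$ if $e\notin P$, and to $1/M+\beta_e$ if $e\in P$. The value is therefore $V_0-\Phi_P(\lambda)$, and all deadlines $\delta\ge\frac12$ are feasible. Both conclusions of Lemma 5 follow, with $P$ read from RB ownership, and Appendix H applies with $K=1$. ∎

### B. Proof of Corollary 2

We use the identity $\sqrt v=\min_{\delta>0}\frac12(v/\delta+\delta)$. Any $\delta\in[\sqrt v,(1+\sqrt\varepsilon)\sqrt v]$ attains this minimum within a factor $1+\varepsilon$.

For the upper bound, let $G=\lceil\varepsilon^{-1/2}\rceil$. Let each $\delta_k$ range over the numbers $2^t(1+t'/G)$, where $0\le t'\le G$ and $t$ takes the $O(|\mathcal I|)$ integer values needed to cover all possible $\sqrt{w_k(P)}$. For each tuple, minimize $w_0(P)+\frac12\sum_k(w_k(P)/\delta_k+\delta_k)$ by a shortest path computation. This expression is at least the true objective of $P$, and its least value over all tuples is at most $(1+\varepsilon)\mathrm{OPT}$.

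For the lower bound, apply Theorem 2 to the convex function $f(\lambda)=\lambda^2/(2(1+\lambda))$ on $\Omega=(-1,\infty)$. Let $h\le Q^{D+2}$ be the common length of the source–sink paths, and set
$$w_0(e)=\frac1h+\alpha_e-\beta_e,\qquad w_k(e)=\frac1h+2\beta_e\mathbf 1[k(e)=k].$$
These weights are positive by (5). Substituting $\delta_k=1/(1+\lambda_k)$ gives
$$w_0(P)+\sum_k\sqrt{w_k(P)}=K+1+\min_{\lambda\in\Omega^K}\Phi_P(\lambda).$$
Take $\varepsilon=\gamma/(K+2)$. If the system has a solution, every $(1+\varepsilon)$-approximate path has objective at most $K+1+2\gamma$, so it is consistent. The running-time calculation of Appendix H completes the proof. ∎
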